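\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{claim}{Claim}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the spectral decomposition for IRK stage preconditioners of linear wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear wave equations with a diagonalizable spatial pencil, Outrata and Rani reduced the Kronecker-preconditioned Runge--Kutta stage matrix to small blocks. They found the Jordan chains caused by singular spatial modes and, when there are no such modes and the blocks are diagonalizable, bounded the conditioning of the eigenbasis. We obtain the blocks and the chains from one identity, by evaluating and differentiating it, and the bound from the parallelogram law. As a separate addition, we prove a GMRES bound that allows singular modes. It assumes symmetric mass and stiffness matrices, positive definite and semidefinite respectively, and an approximate Butcher matrix with no eigenvalue on the imaginary axis.
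\end{abstract}

\paragraph*{MSC2020 class}
65F08, 65L06, 65M22

\section{Introduction and background}\label{sec_intro}
In~\cite{OR}, Outrata and Rani studied the stage preconditioners used in~\cite{Rani} for the implicit Runge--Kutta (IRK) integration of
\begin{equation}\label{eq_pde}
u_{tt}=\mathcal{L}u+f \quad \text{in } \Omega\times(0,T),
\end{equation}
with a linear spatial operator $\mathcal{L}$. Their main theorem is the content of \cite[equations (15)--(21)]{OR}, the calculations to which their informal Claim~1 refers. If the spatial pencil is diagonalizable, it describes the eigenvalues, eigenvectors and singular-mode Jordan chains of the preconditioned matrix through a single $s$-by-$s$ matrix function $X_z$, where $s$ is the number of stages.

The proof in~\cite{OR}, the only one of the full statement that we know of, extends the parabolic analysis of Gander and Outrata~\cite{GO}. It applies four transformations in turn: an equivalence built from left and right eigenvectors, a permutation, a family of $2$-by-$2$ diagonalizations and a second permutation. The equivalence is then turned into a similarity, and the singular modes, for which the third transformation does not exist, get a calculation of their own.

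Our aim is to do without these transformations. We apply the matrices to a standing wave whose frequency is \emph{left free}, and keep track of the error. This gives identity~\eqref{eq_key}, which holds for singular and nonsingular modes alike and from which the decomposition can be read off. The ingredients are classical. Reducing such block matrices to small ones, one for each eigenvalue, goes back at least to Williamson~\cite{Will}. For first-order problems, the iteration matrix $I-X_z$ was analyzed by van der Houwen and de Swart~\cite{HS}; see also~\cite{DSN} for a related reduction. Getting Jordan chains by differentiating an approximate null vector is a standard device for matrix polynomials~\cite{GLR}. Our contribution is to combine these so that one calculation covers all cases.

The rest of this section fixes the notation. Sections~\ref{sec_spec} and~\ref{sec_basis} contain the whole proof of the theorem, which we state as Claims~\ref{cl_dec} and~\ref{cl_cond}; they use none of the results cited above. Section~\ref{sec_gmres} goes beyond~\cite{OR} and is not needed for that proof.

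\subsection{Discretization and the stage equations}
Let $M,E\in\mathbb{R}^{N\times N}$ be the mass and stiffness matrices. In the unknowns $(u,u_t)$, the spatial discretization of~\eqref{eq_pde} reads $\sM\vec{w}_t=\sB\vec{w}+\vec{b}$, where
\[
\sM=\begin{bmatrix}M&0\\0&M\end{bmatrix},\qquad
\sB=\begin{bmatrix}0&M\\-E&0\end{bmatrix}.
\]
A step of length $h>0$ of the IRK method with Butcher matrix $A\in\mathbb{R}^{s\times s}$ requires a solve with $\cT=I_s\otimes\sM-hA\otimes\sB$.

\subsection{Preconditioning the linear system}
The preconditioner is $\cP=I_s\otimes\sM-h\tilde A\otimes\sB$ for some $\tilde A\in\mathbb{R}^{s\times s}$. As in \cite[equation (10)]{OR}, we allow more generally
\[
\cT=T_0\otimes\sM+h\,T'\otimes\sB,\qquad \cP=P_0\otimes\sM+h\,P'\otimes\sB
\]
with arbitrary $T_0,T',P_0,P'\in\mathbb{R}^{s\times s}$. For $z\in\mathbb{C}$ we put
\[
T_z:=T_0+zT',\qquad P_z:=P_0+zP',\qquad X_z:=P_z^{-1}T_z,
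\]
the last wherever $P_z$ is invertible. We call $T_z=I-zA$, $P_z=I-z\tilde A$ the \emph{standard case}. There
\begin{equation}\label{eq_std}
X_z=I+z(I-z\tilde A)^{-1}(\tilde A-A).
\end{equation}

Our standing assumptions are those of~\cite{OR}: $M$ and $\cP$ are invertible, and the pencil is diagonalizable, so that
\[
E\vec{v}_k=\lambda_kM\vec{v}_k\quad(k=1,\dots,N),\qquad V:=[\vec{v}_1,\dots,\vec{v}_N]\ \text{invertible}.
\]
The $\lambda_k$ may be complex, repeated or zero. We write $\theta_k:=\ii h\sqrt{\lambda_k}$, with the principal root. Norms and condition numbers $\kappa$ are Euclidean.

\section{Spectral analysis}\label{sec_spec}
Fix $k$, drop it from the notation, and consider for any $z\in\mathbb{C}$
\[
\vec{w}(z):=\begin{bmatrix}\vec{v}\\ z\vec{v}/h\end{bmatrix},
\qquad
\vec{d}:=\begin{bmatrix}0\\ M\vec{v}/h\end{bmatrix}.
\]
The vector $\vec{w}(z)$ holds the initial position and velocity of the wave $e^{zt/h}\vec{v}$. Since $-h^2E\vec{v}=\theta^2M\vec{v}$, we have $h\sB\vec{w}(z)=z\sM\vec{w}(z)+(\theta^2-z^2)\vec{d}$. Hence, for $\vec{x}\in\mathbb{C}^s$ and with $(\cZ,Z)$ standing for $(\cT,T)$ or $(\cP,P)$,
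\begin{equation}\label{eq_Z}
\cZ\bigl(\vec{x}\otimes\vec{w}(z)\bigr)=Z_z\vec{x}\otimes\sM\vec{w}(z)+(\theta^2-z^2)\,Z'\vec{x}\otimes\vec{d}.
\end{equation}
In particular, a null vector $\vec{x}$ of $P_{\pm\theta}$ would give the null vector $\vec{x}\otimes\vec{w}(\pm\theta)$ of $\cP$. So $P_{\pm\theta}$ is invertible and $X_z$ is analytic near $\pm\theta$. Now take~\eqref{eq_Z} for $\cT$ and $\vec{x}$, and subtract~\eqref{eq_Z} for $\cP$ and $X_z\vec{x}$. The first terms on the right cancel because $T_z=P_zX_z$, and multiplying by $\cP^{-1}$ leaves
\begin{equation}\label{eq_key}
\boxed{\ \cP^{-1}\cT\bigl(\vec{x}\otimes\vec{w}(z)\bigr)=X_z\vec{x}\otimes\vec{w}(z)+(\theta^2-z^2)\,\vec{g}(z)\ }
\end{equation}
where $\vec{g}(z)=\cP^{-1}\bigl((T'-P'X_z)\vec{x}\otimes\vec{d}\bigr)$ is analytic near $\pm\theta$.

At $z=\pm\theta$ the error term vanishes:
\begin{equation}\label{eq_val}
\cP^{-1}\cT\bigl(\vec{x}\otimes\vec{w}(\pm\theta)\bigr)=X_{\pm\theta}\vec{x}\otimes\vec{w}(\pm\theta).
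\end{equation}
If $\lambda=0$, the two roots merge and the derivative of the error term vanishes there too. With primes denoting $z$-derivatives,
\begin{equation}\label{eq_der}
\cP^{-1}\cT\bigl(\vec{x}\otimes\vec{w}'(0)\bigr)=X_0'\vec{x}\otimes\vec{w}(0)+X_0\vec{x}\otimes\vec{w}'(0).
\end{equation}

It remains to collect these relations. Restoring the index, let
\begin{align*}
\vec{a}_k&:=\frac{\vec{w}_k(\theta_k)}{\sqrt2}, &
\vec{b}_k&:=\frac{\vec{w}_k(-\theta_k)}{\sqrt2}, &
D_k&:=\begin{bmatrix}X_{\theta_k}&0\\0&X_{-\theta_k}\end{bmatrix} &&\text{if }\lambda_k\ne0,\\
\vec{a}_k&:=\vec{w}_k(0), &
\vec{b}_k&:=h\vec{w}_k'(0), &
D_k&:=\begin{bmatrix}X_0&hX_0'\\0&X_0\end{bmatrix} &&\text{if }\lambda_k=0.
\end{align*}
In both cases $\vec{a}_k,\vec{b}_k$ span $\mathbb{C}^2\otimes\vec{v}_k$. These $2N$ vectors are therefore a basis of $\mathbb{C}^{2N}$, and
\[
\cQ:=[\,I_s\otimes\vec{a}_1,\ I_s\otimes\vec{b}_1,\ \dots,\ I_s\otimes\vec{a}_N,\ I_s\otimes\vec{b}_N\,]
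\]
is invertible. Equations~\eqref{eq_val} and~\eqref{eq_der} say that $\cP^{-1}\cT\cQ=\cQ\diag(D_1,\dots,D_N)$.

In the standard case, \eqref{eq_std} gives $X_0=I$ and $X_0'=\tilde A-A$. For $\lambda_k=0$ the matrix $D_k-I$ then has square zero and the rank of $\tilde A-A$, which determines its Jordan form. We have proved the following.

\begin{claim}[{\cite[equations (15)--(17), (21)]{OR}}]\label{cl_dec}
Let $M$ and $\cP$ be invertible and the pencil $\{M,E\}$ diagonalizable. Then all $X_{\pm\theta_k}$ exist and
\[
\cP^{-1}\cT=\cQ\,\diag(D_1,\dots,D_N)\,\cQ^{-1}.
\]
The eigenvalues of $\cP^{-1}\cT$, with algebraic multiplicities, are those of the $2N$ matrices $X_{\pm\theta_k}$, and each eigenpair $(\xi,\vec{s})$ of $X_{\pm\theta_k}$ yields the eigenpair $(\xi,\vec{s}\otimes\vec{w}_k(\pm\theta_k))$. In the standard case, each $\lambda_k=0$ contributes
\[
D_k=\begin{bmatrix}I&h(\tilde A-A)\\0&I\end{bmatrix},
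\]
that is, the eigenvalue $1$ with multiplicity $2s$, with $r=\operatorname{rank}(\tilde A-A)$ Jordan chains of length two and $2s-r$ independent eigenvectors.
\end{claim}

The conjugation symmetry noted in~\cite{OR} is immediate: $T_z$ and $P_z$ have real coefficients, so $X_{\bar z}=\overline{X_z}$, and conjugating an eigenpair of $X_z$ gives one of $X_{\bar z}$.

\section{The conditioning of the eigenbasis}\label{sec_basis}
Suppose that no $\lambda_k$ vanishes, and let $\lambda_{\min},\lambda_{\max}$ be the ones of smallest and largest modulus. Put $\cV:=I_{2s}\otimes V$. Multiplying $\cQ$ by $\cV^{-1}$ replaces each $\vec{v}_k$ by the $k$-th unit vector. So if $\vec{c}$ has the blocks $\vec{x}_1,\vec{y}_1,\dots,\vec{x}_N,\vec{y}_N\in\mathbb{C}^s$, then adding up positions and velocities gives
\[
\|\cV^{-1}\cQ\,\vec{c}\|^2=\frac12\sum_{k=1}^N\Bigl(\|\vec{x}_k+\vec{y}_k\|^2+|\lambda_k|\,\|\vec{x}_k-\vec{y}_k\|^2\Bigr).
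\]
Without the weights $|\lambda_k|$, the right-hand side would equal $\|\vec{c}\|^2$ by the parallelogram law. It thus lies between $\min\{1,|\lambda_{\min}|\}\|\vec{c}\|^2$ and $\max\{1,|\lambda_{\max}|\}\|\vec{c}\|^2$, whence
\[
\kappa(\cV^{-1}\cQ)\le\omega:=\left(\frac{\max\{1,|\lambda_{\max}|\}}{\min\{1,|\lambda_{\min}|\}}\right)^{1/2}.
\]
As $\kappa$ is submultiplicative and $\kappa(\cV)=\kappa(V)$, Claim~\ref{cl_dec} gives the rest of the theorem.

\begin{claim}[{\cite[equations (18)--(20)]{OR}}]\label{cl_cond}
In the setting of Claim~\ref{cl_dec}, let all $\lambda_k\neq0$ and let each $X_{\pm\theta_k}$ have an eigenbasis $S_{\pm\theta_k}$. Then $\cS:=\cQ\diag(S_{\theta_1},S_{-\theta_1},\dots,S_{\theta_N},S_{-\theta_N})$ is an eigenbasis of $\cP^{-1}\cT$, and
\[
\kappa(\cS)\le\kappa(V)\cdot\omega\cdot\max_{k,\pm}\|S_{\pm\theta_k}\|\cdot\max_{k,\pm}\|S_{\pm\theta_k}^{-1}\|.
\]
\end{claim}

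The number $\omega$ equals the factor in~\cite[equation (20)]{OR}. The maxima there are written with $+\theta_k$ only, and this form follows whenever no $\lambda_k$ is a negative real number. Indeed, the pencil is real, so each $\overline{\lambda_k}$ is some $\lambda_j$; then $-\theta_k=\overline{\theta_j}$ and we may take $S_{-\theta_k}=\overline{S_{\theta_j}}$. For negative $\lambda_k$ the statement has to be read with both signs.\footnote{In the standard case take $N=1$, $M=h=1$, $E=-1$, $\tilde A=\diag(0,\frac12)$ and $\tilde A-A=\left[\begin{smallmatrix}2&-1\\2&-1\end{smallmatrix}\right]$, so that $\theta_1=-1$. By~\eqref{eq_std}, $X_{\theta_1}$ has the distinct eigenvalues $1$ and $-\frac13$, but $X_{-\theta_1}-I=\left[\begin{smallmatrix}2&-1\\4&-2\end{smallmatrix}\right]$ is nilpotent. Hence $\cP^{-1}\cT$ has no eigenbasis.}

\section{A bound for the preconditioned GMRES}\label{sec_gmres}
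Claim~\ref{cl_cond} does not apply to Neumann problems with $\lambda_1=0$, and $\omega$ grows with $|\lambda_{\max}|$. The GMRES estimates in~\cite[Sections 3 and 4]{OR} discard the singular mode, a step their authors present as heuristic. Keeping $z$ free gives a bound that retains this mode and does not involve $\omega$. We use the Cauchy integral estimate familiar from pseudospectral GMRES bounds~\cite{TE}. For mesh-independent condition numbers in the Nystr\"om formulation, see~\cite{CHL}.

Consider the standard case with $M$ symmetric positive definite and $E$ symmetric positive semidefinite. Then all $\theta_k\in\ii\mathbb{R}$, and choosing a real $V$ with $V^TMV=I$ gives $\kappa(V)=\kappa(M)^{1/2}$. Assume also that $\tilde A$ has no eigenvalue in $\ii\mathbb{R}$. Then $X_z$ is analytic at each point of $\ii\mathbb{R}\cup\{\infty\}$, with $X_\infty=\tilde A^{-1}A$. The eigenvalues of $X_z$ for these $z$ form a compact set $\Gamma$ that depends only on $A$ and $\tilde A$. Let $\Sigma\subset\mathbb{C}$ be a compact set containing $\Gamma$ in its interior.

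For a polynomial $\varphi$, let $F_{\mathrm e}$ and $F_{\mathrm o}$ be the even and odd parts of $F(z):=\varphi(X_z)$. By~\eqref{eq_val}, $\varphi(\cP^{-1}\cT)$ maps $\vec{x}\otimes\vec{w}_k(\pm\theta_k)$ to $F(\pm\theta_k)\vec{x}\otimes\vec{w}_k(\pm\theta_k)$. For $\theta_k\ne0$, the sum and difference of these two relations show that it acts on the coefficients $(\vec{x},\vec{y})$ of $\vec{x}\otimes\left[\begin{smallmatrix}\vec{v}_k\\0\end{smallmatrix}\right]+\vec{y}\otimes\left[\begin{smallmatrix}0\\\vec{v}_k\end{smallmatrix}\right]$ by
\begin{equation}\label{eq_block}
\begin{bmatrix}F_{\mathrm e}(z)&h\,F_{\mathrm o}(z)/z\\ zF_{\mathrm o}(z)/h&F_{\mathrm e}(z)\end{bmatrix}
\quad\text{at } z=\theta_k.
\end{equation}
This remains true for $\theta_k=0$. Indeed, $F(z)=\varphi(1)I+z\varphi'(1)(\tilde A-A)+O(z^2)$, so the singularity of~\eqref{eq_block} at $0$ is removable and the value there is $\varphi(D_k)$. Thus $\cV^{-1}\varphi(\cP^{-1}\cT)\cV$ is the orthogonal direct sum of the $N$ blocks~\eqref{eq_block}.

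By continuity of eigenvalues, there is a $\delta\in(0,1]$ such that $X_z$ is analytic, with spectrum in the interior of $\Sigma$, at each point of
\[
K:=\ii\mathbb{R}\cup\{|z|\le\delta\}\cup\{|z|\ge1/\delta\}\cup\{\infty\}.
\]
Since $K$ is compact in the Riemann sphere, the union of these spectra is compact. Choose a finite union of contours $\gamma\subset\Sigma$ that avoids this set and winds once around each of its points. The resolvent $(\zeta I-X_z)^{-1}$ is continuous, hence bounded, on $\gamma\times K$. So for $z\in K$
\[
\|F(z)\|=\Bigl\|\frac1{2\pi\ii}\int_\gamma\varphi(\zeta)(\zeta I-X_z)^{-1}\,d\zeta\Bigr\|\le m:=c_0\max_\Sigma|\varphi|,
\]
where $c_0$ and $\delta$ depend only on $A,\tilde A,\Sigma$. As $K=-K$, the same bound holds for $F_{\mathrm e}$ and $F_{\mathrm o}$.

Being odd, $F_{\mathrm o}$ vanishes at $0$ and at $\infty$. Hence $F_{\mathrm o}(z)/z$ is analytic for $|z|\le\delta$, and $zF_{\mathrm o}(z)$ is analytic for $|z|\ge1/\delta$, including $\infty$. Each of the two has norm at most $m/\delta$: on its own disc by the maximum principle, and on the rest of $K$ because $\|F_{\mathrm o}\|\le m$. Every block~\eqref{eq_block} therefore has norm at most $m+\max\{h,h^{-1}\}\,m/\delta$. Finally, the $\ell$-th GMRES residual minimizes $\|\varphi(\cP^{-1}\cT)\vec{r}_0\|$ over $\varphi(0)=1$, $\deg\varphi\le\ell$. With $c:=2c_0/\delta$ we arrive at the following.

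\begin{claim}\label{cl_gmres}
In the standard case, let $M$ be symmetric positive definite, $E$ symmetric positive semidefinite, and let $\tilde A$ have no eigenvalue in $\ii\mathbb{R}$. For each compact $\Sigma$ containing $\Gamma$ in its interior there is a constant $c$, depending only on $A$, $\tilde A$ and $\Sigma$, such that the GMRES residuals for $\cP^{-1}\cT$ satisfy
\[
\frac{\|\vec{r}_\ell\|}{\|\vec{r}_0\|}\le c\,\kappa(M)^{1/2}\max\{h,h^{-1}\}
\min_{\substack{\varphi(0)=1\\ \deg\varphi\le\ell}}\ \max_{\zeta\in\Sigma}|\varphi(\zeta)|,
\qquad\ell=1,2,\dots
\]
\end{claim}

Neither $\cP^{-1}\cT$ nor any $X_z$ has to be diagonalizable here. Suppose in addition that $0$ lies in the unbounded component of $\mathbb{C}\setminus\Gamma$. By Runge's theorem, $1/\zeta$ is then a uniform limit of polynomials $q$ on $\Gamma$, so some $\psi(\zeta)=1-\zeta q(\zeta)$ has $|\psi|<\frac12$ on $\Gamma$. Taking $\Sigma=\{|\psi|\le\frac12\}$ and powers of $\psi$ bounds the min-max term by $2^{-\lfloor\ell/\deg\psi\rfloor}$. For fixed $h$ and bounded $\kappa(M)$, the number of iterations needed to reach a given relative residual then stays bounded under spatial refinement. The condition on $\Gamma$ involves only the $s$-by-$s$ matrices $A$ and $\tilde A$; we have not verified it for the particular choices in~\cite{Rani}.

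\begin{thebibliography}{9}
\bibitem{CHL} M.~R. Clines, V.~E. Howle and K.~R. Long. Efficient order-optimal preconditioners for implicit Runge--Kutta and Runge--Kutta--Nystr\"om methods applicable to a large class of parabolic and hyperbolic PDEs. arXiv:2206.08991, 2022.

\bibitem{DSN} I.~Dravins, S.~Serra-Capizzano and M.~Neytcheva. Spectral analysis of preconditioned matrices arising from stage-parallel implicit Runge--Kutta methods of arbitrarily high order. \emph{SIAM J. Matrix Anal. Appl.}, 45(2):1007--1034, 2024.

\bibitem{GO} M.~J. Gander and M.~Outrata. Spectral analysis of implicit $s$-stage block Runge--Kutta preconditioners. \emph{SIAM J. Sci. Comput.}, 46(3):A2047--A2072, 2024.

\bibitem{GLR} I.~Gohberg, P.~Lancaster and L.~Rodman. \emph{Matrix Polynomials}. Academic Press, 1982.

\bibitem{HS} P.~J. van der Houwen and J.~J.~B. de Swart. Parallel linear system solvers for Runge--Kutta methods. \emph{Adv. Comput. Math.}, 7:157--181, 1997.

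\bibitem{OR} M.~Outrata and A.~Rani. Spectral analysis of a class of IRK stage preconditioners for linear wave equations. arXiv:2609.34620, 2026.

\bibitem{Rani} A.~Rani, P.~Ghysels, V.~Howle, K.~Long and M.~Outrata. Efficient solution of fully implicit Runge--Kutta methods for linear wave equations. \emph{SIAM J. Sci. Comput.}, S183--S206, 2025. doi:10.1137/24M1677484.

\bibitem{TE} L.~N. Trefethen and M.~Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.

\bibitem{Will} J.~Williamson. The latent roots of a matrix of special type. \emph{Bull. Amer. Math. Soc.}, 37:585--590, 1931.
\end{thebibliography}

\end{document}
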